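# Critical bandwidth penalties for high-dimensional kernel regression under sparsity and convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel regression can select variables by giving each covariate its own bandwidth $h$, adding a decreasing penalty $\rho(h)$ per bandwidth to a cross-validated loss, and discarding covariates whose bandwidths are large. We determine how fast $\rho$ may decay. For the Gaussian kernel, a regular penalty and independent noise covariates, selection is consistent in every polynomial dimension if and only if $h^2\rho(h)\log h\to\infty$. For dependent covariates the criterion is $\liminf h^2\rho(h)>0$, and the dimension may then reach $\exp(n^{1-\epsilon})$. The logarithm arises because noise covariates let the bandwidths single out individual training points. Under a tail $h^{-p}$ with $p>2$, polylogarithmically many noise covariates can cause every active variable to be discarded while the regression estimate stays consistent. Estimation itself breaks down at dimension $n^{\max\{1,\,p/(2p-4)\}}$.

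**MSC2020 subject classifications:** Primary 62G08.

**Keywords and phrases:** Bandwidth regularisation, convex loss, cross validation, phase transition, variable selection.

## 1. Introduction

A cross-validated bandwidth is commonly read as a measure of relevance. Consistent estimation should force the bandwidth of an active variable to zero, so a covariate with a large bandwidth should be safe to discard. We show that in high dimensions this reading depends on the rate at which the bandwidth penalty vanishes at infinity, and we find the critical rate.

Under fixed dimensions, Hall et al. (2007), Conn & Li (2019) and Moriyama (2026) study how diverging bandwidths remove irrelevant covariates. Lafferty & Wasserman (2008) select variables by shrinking bandwidths greedily, and White et al. (2017) by constraining the sum of their reciprocals. Cheung & Lee (2024) extend bandwidth regularisation to convex losses and to dimensions $D$ with $\log D=o(n^{1/(4+s)})$, where $s$ is the number of active variables. They use the penalty $\rho(h)=\{1+\log(1+h^4)\}^{-1}$. Their Remark 1 asserts that any strictly decreasing penalty would do, provided that it is $1+O(h^4)$ at zero and vanishes at infinity. For kernel ridge regression, Ruan et al. (2021) handle $\log D$ of order nearly $n$ with an $L_1$ penalty on coordinate weights. Comminges & Dalalyan (2012) show that no selection method can go beyond this order. To our knowledge, no necessary condition on a bandwidth penalty has been given.

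We show that the procedure is governed by one number $\Gamma$, which measures how much total inverse squared bandwidth a unit of penalty can buy. With independent noise covariates there are three regimes, subject to side conditions stated below.

- If $\Gamma=o(\log n)$, selection is consistent, even for $\log D=n^{1-\epsilon}$.
- Once $\Gamma$ reaches the order $\log n$, selection can fail although estimation remains consistent.
- Once $D\wedge\Gamma^2$ exceeds $n^{1+\epsilon}$, nothing is selected and the estimate is no better than a constant.

The penalty of Cheung & Lee (2024) lies in the first regime, but the extension in their Remark 1 is false.

Several ingredients have precedents. Our covering argument is Maurey's empirical method (Pisier, 1981), which Ruan et al. (2021) also use. Radovanović et al. (2010) observe that points near the centre of a high-dimensional sample become neighbours of many others. Cruz Cortés & Scott (2017) obtain consistent density estimates at a fixed bandwidth by explicitly reweighting the data. El Karoui (2010) shows that high-dimensional noise shifts squared distances by nearly a constant. The construction for our third regime adapts the overfitting of a holdout set by selecting features on the signs of their correlations (Dwork et al., 2015). The main new step is to show that the bandwidths of pure noise covariates can implement a prescribed reweighting of the training sample, and to find the exact order of its cost.

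Sections 2 and 3 describe the setting and the procedure, and Section 4 states the main results. Section 5 treats local linear fitting, Section 6 discusses particular penalties, and Section 7 concludes. Proofs are in the Appendix.

## 2. Problem setting

Write $\boldsymbol x_{\mathcal B}$ for the subvector of $\boldsymbol x$ indexed by $\mathcal B$, and $\vee,\wedge$ for maximum and minimum. The data $\mathscr D_n$ consist of $n$ independent copies $(\boldsymbol X_i,Y_i)$ of $(\boldsymbol X,Y)\in[0,1]^D\times\mathbb R$, where $\boldsymbol X=(X^{(1)},\dots,X^{(D)})$ has law $P_X$. Norms of functions are taken with respect to $P_X$. Limits may be read along any subsequence of sample sizes, and $\epsilon\in(0,1)$ is an arbitrary fixed constant.

Let $L(y,a)$ be a loss convex in $a$, with derivative $q(y,a)=\partial L(y,a)/\partial a$. The regression function $m$ satisfies $\mathbb E[q(Y,m(\boldsymbol X))\mid\boldsymbol X]=0$. We assume that $m(\boldsymbol x)=m_{\mathcal A}(\boldsymbol x_{\mathcal A})$ for an unknown set $\mathcal A$ of fixed size $s\ge1$, while $D>s$ may grow with $n$. Fitted values are confined to a fixed interval $I=[-M,M]$.

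## 3. Methodology

For $\boldsymbol h\in(0,\infty]^D$ put $\theta_d=h_d^{-2}$. We index quantities by $\boldsymbol h$ or $\boldsymbol\theta$ interchangeably. The Gaussian kernel weights are
$$w_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol x')=\exp\Big\{-\tfrac12\sum_{d=1}^D\theta_d(x_d-x_d')^2\Big\}.$$
Split the sample into a fixed number $K\ge2$ of equal folds $\mathcal S_1,\dots,\mathcal S_K$, and define
$$\hat m^{-k}_{\boldsymbol h}(\boldsymbol x)=\operatorname*{argmin}_{a\in I}\sum_{j\notin\mathcal S_k}w_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol X_j)L(Y_j,a).\tag{3.1}$$
Let $\hat{\boldsymbol h}$ be any minimiser of
$$n^{-1}\sum_{k=1}^K\sum_{i\in\mathcal S_k}L\big(Y_i,\hat m^{-k}_{\boldsymbol h}(\boldsymbol X_i)\big)+\lambda_n\pi(\boldsymbol h),\qquad\pi(\boldsymbol h)=\sum_{d=1}^D\rho(h_d),\tag{3.2}$$
over $\mathscr H=\{\boldsymbol h:n\prod_d(1\wedge h_d)\ge n^\eta\}$, for a fixed $\eta\in(0,1/2]$. This customary restriction excludes nearly empty windows. The selected set is $\hat{\mathcal A}=\{d:\hat h_d\le C_0\}$, for a fixed $C_0>0$. The estimate $\hat m$ is the full-sample version of (3.1) at $\hat{\boldsymbol h}$. This is the local constant form of the procedure of Cheung & Lee (2024).

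If one unit of penalty is shared equally among all covariates, each receives the bandwidth $\rho^{-1}(1/D)$. We define the *capacity* of the penalty by the resulting value of $\sum_d\theta_d$:
$$\Gamma=1\vee\frac{D}{\{\rho^{-1}(1/D)\}^2}.\tag{3.3}$$

**Remark 1.** The order $\log n$ has an informal explanation. Each observation happens to lie near the centre in some noise coordinates. A small $\theta_d$ on these coordinates favours that observation at almost all query points. A total $\sum_d\theta_d$ of order $\log n$ lets it outweigh the rest of the sample. A few such prototypes can then represent $m$ without any localisation.

## 4. Theory

The constants in the following assumptions do not depend on $n$.

**(A1)** $q$ is Lipschitz on $\mathbb R\times I$, and $q(y,a)-q(y,a')\ge c_1(a-a')$ for $a\ge a'$ in $I$, where $c_1>0$. There exist $y_\pm$ with $q(y_+,0)<0<q(y_-,0)$.

**(A2)** $m_{\mathcal A}:[0,1]^s\to(-M,M)$ is a fixed Lipschitz function which depends on each of its arguments, and $\mathbb E[e^{c_2|Y|}\mid\boldsymbol X]$ is uniformly bounded for some $c_2>0$.

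**(A3)** For each fixed $t$, all $t$-dimensional marginal densities of $\boldsymbol X$ are uniformly bounded away from zero and infinity.

**(A4)** The inactive covariates are independent of $(\boldsymbol X_{\mathcal A},Y)$, and are i.i.d. with a fixed density symmetric about $1/2$.

Assumption (A1) covers mean, expectile and logistic regression. Assumptions (A2) and (A3) allow linear effects, dependent covariates and heteroscedasticity driven by inactive variables. Assumption (A4) describes pure noise. The tuning parameters and the dimension are subject to the next conditions.

**(B1)** $\rho$ is continuous and strictly decreasing on $[0,\infty]$, from $1$ to $0$. The ratio $\rho(h)/\rho(2h)$ is bounded, and $h^2\rho(h)$ is monotone for large $h$.

**(B2)** $\lambda_n\to0$ and $\lambda_n=n^{-o(1)}$.

**(B3)** $(D\wedge\Gamma^2)\log D\le n^{1-\epsilon}$.

Condition (B2) includes the choice $\lambda_n=1/\log n$ suggested by Cheung & Lee (2024).

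**Theorem 1.** *Assume (A1)–(A3), (B1), (B2) and $\log D\le n^{1-\epsilon}$. Suppose that either*

*(a) $\Gamma=O(1)$, or*

*(b) $\Gamma=o(\log n)$ and $\boldsymbol X_{\mathcal A^c}$ is independent of $(\boldsymbol X_{\mathcal A},Y)$.*

*Then $\max_{d\in\mathcal A}\hat h_d\to0$ and $\min_{d\notin\mathcal A}\hat h_d\to\infty$ in probability. In particular, $\mathbb P(\hat{\mathcal A}=\mathcal A)\to1$.*

Any estimator refitted on $\hat{\mathcal A}$ therefore equals its oracle version with probability tending to one.

For the converse, let $\mathcal M(s,H)$ be the model in which $\boldsymbol X$ is uniform, $Y\in\{y_-,y_+\}$ and
$$\log\frac{\mathbb P(Y=y_+\mid\boldsymbol X=\boldsymbol x)}{\mathbb P(Y=y_-\mid\boldsymbol X=\boldsymbol x)}=u_0+H^{-2}\sum_{d=1}^s(x_d-\tfrac12),\qquad e^{u_0}=-\frac{q(y_-,0)}{q(y_+,0)}.\tag{4.1}$$
For large fixed $H$ it satisfies (A2)–(A4) with $\mathcal A=\{1,\dots,s\}$. Under the logistic loss it is an ordinary linear logistic model.

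**Theorem 2.** *Assume (A1) and (B1)–(B3).*

*(i) Suppose that $\Gamma\ge\kappa\log n$ for some $\kappa>0$, and that $\lambda_nD/\log^2n\to\infty$. There is a constant $s_0=s_0(\rho,\kappa,C_0)$ such that, for every $s$ and every sufficiently large fixed $H$, $\mathbb P(|\hat{\mathcal A}|\le s_0)\to1$ under $\mathcal M(s,H)$. If $\Gamma/\log n\to\infty$, one may take $s_0=0$.*

*(ii) Suppose that $\Gamma/\log n\to\infty$ and $D/\log^2n\to\infty$. Consider the squared loss and any model satisfying (A2)–(A4) with independent $N(0,\sigma^2)$ errors, $\sigma>0$ fixed. There is a sequence $\bar\lambda_n\to0$ such that $\min_d\hat h_d\to\infty$ in probability whenever $\lambda_n\ge\bar\lambda_n$.*

*(iii) Suppose that $\lambda_n\Gamma\to\infty$ and $D\ge n^\epsilon$. There is a design satisfying (A3) under which $\min_d\hat h_d\to\infty$ in probability whenever $Y$ depends on $\boldsymbol X$ only through $X^{(1)}$ and (A2) holds.*

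These failures are not caused by overfitting, which requires a much larger capacity.

**Theorem 3.** *Assume (A1), (A2), (B1) and (B2).*

*(i) Under (A3) and (B3), $\|\hat m-m\|_2^2=O_p(\lambda_n)$.*

*(ii) Under (A4), if $D\wedge\Gamma^2\ge n^{1+\epsilon}$, then $\mathbb P(\hat{\mathcal A}=\emptyset)\to1$ and $\|\hat m-m\|_2^2\ge\operatorname{Var}m(\boldsymbol X)-o_p(1)$.*

The two parts match in exponent whenever $\log D=n^{o(1)}$. By Theorems 2(ii) and 3(i), an arbitrary Lipschitz regression function can be estimated consistently while every cross-validated bandwidth tends to infinity.

Call $\rho$ *adequate* for a class of models if $\mathbb P(\hat{\mathcal A}=\mathcal A)\to1$ for every model in the class, every $D\le n^{O(1)}$ and every $\lambda_n$ satisfying (B2).

**Corollary 1.** *Assume (A1) and (B1).*

*(i) $\rho$ is adequate under (A2)–(A4) if and only if $h^2\rho(h)\log h\to\infty$ as $h\to\infty$.*

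*(ii) $\rho$ is adequate under (A2) and (A3) if and only if $\liminf_{h\to\infty}h^2\rho(h)>0$.*

## 5. Local linear regression

Take the squared loss, and let $p_j$ be the kernel weights at $\boldsymbol x$, normalised over $j\notin\mathcal S_k$. With their recommended exponent $\alpha=2$, Cheung & Lee (2024) replace (3.1) by the intercept of the minimiser of
$$\sum_{j\notin\mathcal S_k}p_j\{Y_j-\beta_0-\boldsymbol\beta^\top(\boldsymbol X_j-\boldsymbol x)\}^2+nD\sum_{d=1}^De^{-c/h_d}\beta_d^2,\tag{5.1}$$
where $c>0$ is fixed. As in their proofs, we bound the coefficients, restricting each to $I$.

**Theorem 4.** *For the procedure based on (5.1),*

*(i) Theorem 1 holds if $\lambda_n\sqrt{\log n}\to\infty$;*

*(ii) Theorem 2 holds if $D\le n^{\eta/2}$;*

*(iii) Theorem 3(ii) holds unchanged.*

*Corollary 1 also holds, with $\lambda_n$ restricted as in (i).*

**Remark 2.** The penalty $\rho(h)=(1+h^4)^{-1}$ is admitted by Remark 1 of Cheung & Lee (2024), and it has $\Gamma\asymp\sqrt D$. By part (iii), it selects nothing when $D\ge n^{1+\epsilon}$. The proof of that part uses neither (A3) nor the lower bound defining $\mathscr H$. It therefore covers design densities which are smooth on all of $\mathbb R^D$, as they assume.

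## 6. Choice of tuning parameters

Under (A1)–(A4), Theorems 1 and 3(i) give the following ranges.

| Tail of $\rho$ | Order of $\Gamma$ | Consistent selection | Consistent estimation |
|---|---|---|---|
| $h^{-2}$ or heavier | $1$ | $\log D\le n^{1-\epsilon}$ | $\log D\le n^{1-\epsilon}$ |
| $h^{-2}(\log h)^{-a}$, $a>0$ | $(\log D)^a$ | $\log D=o\{(\log n)^{1/a}\}$ | $(\log D)^{1+2a}\le n^{1-\epsilon}$ |
| $h^{-p}$, $p>2$ | $D^{1-2/p}$ | $D=o\{(\log n)^{p/(p-2)}\}$ | $D\le n^{\max\{1,\,p/(2p-4)\}-\epsilon}$ |

The selection range in the second row is sharp, as is the estimation exponent in the third. With $\lambda_n=1/\log n$, the selection range in the third row is sharp for $p<3$. For $p\ge3$ we prove failure only once $D/\log^3n\to\infty$, which locates the threshold up to a power of $\log n$.

We recommend a tail no lighter than $h^{-2}$. Prediction error on fresh data cannot confirm that a lighter tail is safe, since the excess risk vanishes in every case of Theorem 2.

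## 7. Conclusion

In polynomial dimensions, the critical tail of a bandwidth penalty is $1/(h^2\log h)$ for pure noise covariates and $1/h^2$ for dependent ones. Our results concern global minimisers, the Gaussian kernel and fixed sparsity. They do not cover the check loss, for which the stability bound in Lemma 2 fails. Whether a greedy search finds the prototype solutions remains open.

## Appendix A: Proof of Theorems 1–4

### A.1. Preliminary lemmas

The symbols $K_0$ and $k_0$ denote large and small positive constants, which may depend on the model and change between occurrences. Inequalities are asserted for large $n$. Put $\ell_n=\log^2n$. By (A2), the event
$$\mathcal E_0=\Big\{\max_i|Y_i|\le\ell_n,\ \ n^{-1}\sum_i|Y_i|\le K_0\Big\}$$
has probability tending to one. With $(\boldsymbol X,Y)$ independent of $\mathscr D_n$, define
$$V(\boldsymbol h)=n^{-1}\sum_k\sum_{i\in\mathcal S_k}\big\{L(Y_i,\hat m_{\boldsymbol h}^{-k}(\boldsymbol X_i))-L(Y_i,m(\boldsymbol X_i))\big\},$$
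$$R(\boldsymbol h)=K^{-1}\sum_k\mathbb E\big[L(Y,\hat m_{\boldsymbol h}^{-k}(\boldsymbol X))-L(Y,m(\boldsymbol X))\mid\mathscr D_n\big].$$
Thus $\hat{\boldsymbol h}$ minimises $V+\lambda_n\pi$. For $a\in I$, (A1) gives $|q(y,a)|\le K_0(1+|y|)$ and
$$\mathbb E[q(Y,a)\mid\boldsymbol X=\boldsymbol x]=v(a,\boldsymbol x)\{a-m(\boldsymbol x)\},\qquad k_0\le v\le K_0.\tag{S.1}$$
Hence $R(\boldsymbol h)\asymp\sum_k\|\hat m_{\boldsymbol h}^{-k}-m\|_2^2$, and $|V|\le K_0$ on $\mathcal E_0$.

Lemmas 1–4 lead to an oracle inequality for (3.2). Lemmas 5 and 6 show that, at low capacity, a small risk forces small active bandwidths. Lemma 7 constructs the prototypes.

**Lemma 1.** *Assume (B1).*

*(i) For every $\boldsymbol h$, $\#\{d:h_d<1\}\le K_0\pi(\boldsymbol h)$ and $\sum_{d:h_d\ge1}\theta_d\le K_0\Gamma\{1+\pi(\boldsymbol h)\}$.*

*(ii) If $\Gamma\to\infty$ and $0<b\le C\Gamma$, then $D\rho(\sqrt{D/b})\le C'b/\Gamma$, where $C'$ depends only on $\rho$ and $C$.*

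*Proof.* The first bound follows from monotonicity of $\rho$. If $h^2\rho(h)$ is eventually nondecreasing, then $h^{-2}\le K_0\rho(h)$ for $h\ge1$, which gives the second. Otherwise $h^2\rho(h)$ is nonincreasing beyond some $h_0\ge1$. Put $h_*=\rho^{-1}(1/D)$. Then $h^{-2}$ is at most $K_0\rho(h)$ on $[1,h_0]$, at most $\Gamma\rho(h)$ on $[h_0,h_*]$, and at most $\Gamma/D$ beyond $h_*$. Summing proves (i).

If $\Gamma\to\infty$, then $h_*\to\infty$ and $h_*^2\rho(h_*)=1/\Gamma\to0$, so we are in the nonincreasing case. For $b\le\Gamma$ we have $h=\sqrt{D/b}\ge h_*$, and so $D\rho(h)=bh^2\rho(h)\le b/\Gamma$. The bound on $\rho(h)/\rho(2h)$ extends this to $b\le C\Gamma$. ∎

For a law $Q$ on $\mathbb R$ with finite mean, let $T(Q)$ minimise $\int\{L(y,a)-L(y,0)\}Q(dy)$ over $a\in I$.

**Lemma 2.** *Under (A1),*
$$|T(Q)-T(Q')|\le c_1^{-1}\Big|\int q(y,T(Q'))\,(Q-Q')(dy)\Big|.$$
*In particular, a weighted fit to responses bounded by $\ell\ge1$ moves by at most $K_0\ell\delta$ under each of these operations: changing the log-weights by at most $\delta$, up to a common constant; deleting points which carry at most a fraction $\delta$ of the weight; changing the responses by at most $\delta$.*

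*Proof.* Put $a=T(Q)$ and $a'=T(Q')$. Optimality gives $(a-a')\int q(y,a)\,dQ\le0\le(a-a')\int q(y,a')\,dQ'$. Therefore
$$c_1(a-a')^2\le(a-a')\int\{q(y,a)-q(y,a')\}\,dQ\le(a-a')\int q(y,a')\,d(Q'-Q).$$
The first two operations change the normalised weights by $O(\delta)$ in total variation. The third changes $q$ by $O(\delta)$. ∎

Let $\Theta(t,b)$ be the set of $\boldsymbol\theta\in[0,\infty)^D$ for which some $\mathcal B\supset\mathcal A$ satisfies
$$|\mathcal B|\le t,\qquad\prod_{d\in\mathcal B}(1\vee\theta_d)\le n^{2-2\eta},\qquad\sum_{d\notin\mathcal B}\theta_d\le b.$$

**Lemma 3.** *Assume (A1), $1\le b\le nD$ and $1/n\le\delta\le1$. There is a non-random set $\mathcal N\subset\Theta(t,b)$ with*
$$\log|\mathcal N|\le K_0\big\{D\wedge(t+b^2\delta^{-2}\log n)\big\}\log(nD)$$
*and the following property on $\mathcal E_0$. For each $\boldsymbol\theta\in\Theta(t,b)$ there is $\boldsymbol\theta'\in\mathcal N$ with $\theta'_d\le\theta_d$ on $\mathcal A$ such that $\max_k|\hat m^{-k}_{\boldsymbol\theta}-\hat m^{-k}_{\boldsymbol\theta'}|\le K_0\ell_n\delta$, both at every $\boldsymbol X_i$ and outside a set of $P_X$-measure at most $1/n$.*

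*Proof.* Rounding every coordinate down to a multiple of $\delta/D$ changes each log-weight by at most $\delta$. By Lemma 2, this gives a net with $\log|\mathcal N|\le K_0D\log(nD)$.

Alternatively, round only the coordinates in $\mathcal B$. Draw $N=\lceil2b^2\delta^{-2}\log n\rceil$ independent indices, each equal to $d\notin\mathcal B$ with probability $\theta_d/b$ and to a dummy value otherwise. For $d\notin\mathcal B$, let $\theta_d'$ be $b/N$ times the number of draws of $d$. All possible outcomes lie in $\Theta(t,b)$, and there are at most $(nD)^{K_0(t+N)}$ of them. For fixed $\boldsymbol x$ and $j$, Hoeffding's inequality shows that
$$\Big|\sum_{d\notin\mathcal B}(\theta_d'-\theta_d)(x_d-X_j^{(d)})^2\Big|>\delta$$
has probability at most $2n^{-4}$ over the draws. Call $\boldsymbol x$ bad if this occurs for some $j$. Under the sum of $P_X$ and the empirical measure, the bad set has expected mass at most $4n^{-3}$. For some outcome its mass is below $1/n$, so it contains no $\boldsymbol X_i$. Lemma 2 applies at every point which is not bad. ∎

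**Lemma 4.** *Assume (A1), (A2) and (B1)–(B3). For any fixed $C$, $|V-R|=o_p(\lambda_n)$ uniformly over $\{\boldsymbol h\in\mathscr H:\pi(\boldsymbol h)\le C/\lambda_n\}$. Consequently, for any data-dependent $\boldsymbol h^\circ\in\mathscr H$ with $\pi(\boldsymbol h^\circ)=O_p(1)$,*
$$R(\hat{\boldsymbol h})+\lambda_n\pi(\hat{\boldsymbol h})\le R(\boldsymbol h^\circ)+\lambda_n\pi(\boldsymbol h^\circ)+o_p(\lambda_n).\tag{S.2}$$

*Proof.* Take $\mathcal B=\mathcal A\cup\{d:h_d<1\}$. By Lemma 1(i), the vectors concerned lie in $\Theta(t,b)$ with $t=n^{o(1)}$ and $b=\Gamma n^{o(1)}$. Apply Lemma 3 with $\delta=\lambda_n/\ell_n^2$. By (B3), $\log|\mathcal N|\le n^{1-\epsilon+o(1)}$. On $\mathcal E_0$, passing from $\boldsymbol\theta$ to $\boldsymbol\theta'$ changes $V$ and $R$ by $O(\ell_n\delta+1/n)=o(\lambda_n)$.

Fix $\boldsymbol\theta'\in\mathcal N$ and condition on the data outside $\mathcal S_k$. The summands of $V$ indexed by $\mathcal S_k$ are then i.i.d. and bounded by $K_0(1+|Y_i|)$. Bernstein's inequality gives
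$$\mathbb P\big(|V(\boldsymbol\theta')-R(\boldsymbol\theta')|>\delta\big)\le2Ke^{-k_0n\delta^2}.$$
Since $n\delta^2=n^{1-o(1)}$, a union bound proves the first claim. Comparison with $\boldsymbol h=(\infty,\dots,\infty)$ shows that $\pi(\hat{\boldsymbol h})\le K_0/\lambda_n$ on $\mathcal E_0$, and (S.2) follows. ∎

Put $W(\boldsymbol x)=\mathbb Ew_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol X)$. The population fit is $r_{\boldsymbol\theta}(\boldsymbol x)=T(Q_{\boldsymbol x})$, where $Q_{\boldsymbol x}$ is the law of $Y$ after reweighting by $w_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol X)/W(\boldsymbol x)$. By (S.1) it is interior to $I$, so that
$$\mathbb E\big[w_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol X)\,q(Y,r_{\boldsymbol\theta}(\boldsymbol x))\big]=0.\tag{S.3}$$

**Lemma 5.** *Assume (A1)–(A3). Let $t$ be fixed and $b=o(\log n)$. Uniformly in $\boldsymbol\theta\in\Theta(t,b)$, $k$ and $u>0$,*
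$$\mathbb P\big(\mathcal E_0\cap\{\|\hat m^{-k}_{\boldsymbol\theta}-r_{\boldsymbol\theta}\|_1>n^{-\eta/3}+u\}\big)\le\exp(-n^{1-o(1)}u^2).$$

*Proof.* Let $\nu=\prod_{d\in\mathcal B}(1\vee\theta_d)^{-1/2}\ge n^{\eta-1}$. Uniformly in $x\in[0,1]$ we have $\int_0^1e^{-\theta(x-z)^2/2}dz\asymp(1\vee\theta)^{-1/2}$. Hence (A3) gives $k_0e^{-b/2}\nu\le W\le K_0\nu$. By symmetry of $w_{\boldsymbol\theta}$,
$$\sup_{\boldsymbol x'}\int\frac{w_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol x')}{W(\boldsymbol x)}P_X(d\boldsymbol x)\le\frac{\sup W}{\inf W}\le K_0e^{b/2}=n^{o(1)}.\tag{S.4}$$
Let $\bar Y_j$ be $Y_j$ clipped to $[-\ell_n,\ell_n]$, let $n_1=n-n/K$, and define
$$U_0(\boldsymbol x)=\sum_{j\notin\mathcal S_k}\frac{w_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol X_j)}{n_1W(\boldsymbol x)}-1,\qquad U_1(\boldsymbol x)=\sum_{j\notin\mathcal S_k}\frac{w_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol X_j)\,q(\bar Y_j,r_{\boldsymbol\theta}(\boldsymbol x))}{n_1W(\boldsymbol x)}.$$
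On $\mathcal E_0$, Lemma 2 and (S.3) give
$$|\hat m^{-k}_{\boldsymbol\theta}-r_{\boldsymbol\theta}|\le2M\wedge\frac{|U_1|}{c_1(1+U_0)}\le K_0(|U_0|+|U_1|).$$
By (A2) and (S.3), both $U_0$ and $U_1$ have mean $O(1/n)$. Since $w_{\boldsymbol\theta}\le1$, their variances are at most $K_0\ell_n^2/(nW)\le n^{-\eta+o(1)}$. Thus $K_0(\|U_0\|_1+\|U_1\|_1)$ has mean at most $n^{-\eta/3}$. By (S.4), replacing one observation changes it by at most $n^{-1+o(1)}$. The bounded differences inequality (McDiarmid, 1989) completes the proof. ∎

**Lemma 6.** *Assume (A1)–(A3), and fix $t$, $b$ and $C$.*

*(i) For $\boldsymbol\theta\in\Theta(t,b)$, $\|r_{\boldsymbol\theta}-m\|_\infty\le K_0\max_{d\in\mathcal A}\theta_d^{-1/2}$.*

*(ii) For large $n$, $\|r_{\boldsymbol\theta}-m\|_1\ge k_0$ for all $\boldsymbol\theta\in\Theta(t,b)$ with $\min_{d\in\mathcal A}\theta_d\le C$.*

*Proof.* By (S.1) and (S.3), $r_{\boldsymbol\theta}(\boldsymbol x)=\int m\,d\Pi_{\boldsymbol x}$ for the probability measure
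$$\Pi_{\boldsymbol x}(d\boldsymbol x')\propto v(r_{\boldsymbol\theta}(\boldsymbol x),\boldsymbol x')\,w_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol x')\,P_X(d\boldsymbol x').$$
As $b$ is fixed, (A3) shows that the marginal density of $\boldsymbol x'_{\mathcal A}$ under $\Pi_{\boldsymbol x}$ is within constant factors of
$$\prod_{d\in\mathcal A}(1\vee\theta_d)^{1/2}e^{-\theta_d(x_d-x'_d)^2/2}.$$
Hence $\int|x_d'-x_d|\,d\Pi_{\boldsymbol x}\le K_0\theta_d^{-1/2}$ for $d\in\mathcal A$, which proves (i).

Suppose that (ii) fails. Along a subsequence we then have $\|r_{\boldsymbol\theta}-m\|_1\to0$, with $\theta_d$ bounded on a nonempty set $\mathcal A_0\subset\mathcal A$ and divergent on $\mathcal A_1=\mathcal A\setminus\mathcal A_0$. Under $\Pi_{\boldsymbol x}$, the density of $\boldsymbol x'_{\mathcal A_0}$ is at least some constant $\kappa_0>0$. Define the continuous functions
$$m^*=\max_{\boldsymbol x_{\mathcal A_0}}m,\qquad g=m^*-m\ge0,\qquad\bar g=\int g\,d\boldsymbol x_{\mathcal A_0}.$$
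Uniformly in $\boldsymbol x$,
$$r_{\boldsymbol\theta}(\boldsymbol x)=\int m_{\mathcal A}(\boldsymbol x'_{\mathcal A_0},\boldsymbol x_{\mathcal A_1})\,\Pi_{\boldsymbol x}(d\boldsymbol x')+o(1)\le m^*(\boldsymbol x)-\kappa_0\bar g(\boldsymbol x)+o(1).$$
Thus $m-r_{\boldsymbol\theta}\ge\kappa_0\bar g-g-o(1)$. Since $m$ depends on $\boldsymbol x_{\mathcal A_0}$, we have $\bar g>0$ at some $\boldsymbol x_{\mathcal A_1}$, and $g=0$ at a corresponding maximiser $\boldsymbol x_{\mathcal A_0}$. So $\kappa_0\bar g-g$ is bounded away from zero on a fixed nonempty open subset of $[0,1]^s$. By (A3), this contradicts $\|r_{\boldsymbol\theta}-m\|_1\to0$. ∎

If $\theta_d=\vartheta\in[1,n^{1/s}]$ on $\mathcal A$ and $\theta_d=0$ elsewhere, Lemmas 5 and 6(i) give
$$R(\boldsymbol\theta)=O_p(n^{-\eta/3}+\vartheta^{-1}).\tag{S.5}$$

**Lemma 7.** *Assume (A1), (A2), (A4) and $D/\log^2n\to\infty$. Fix $H\ge1$, real numbers $u_1,\dots,u_J$ and distinct prototypes $(\boldsymbol\xi_l,y_l)\in[0,1]^s\times\mathbb R$. Suppose that, for small $\tau$, $(\boldsymbol X_{\mathcal A},Y)$ falls within distance $\tau$ of each prototype with probability at least $k_0\tau^{s+1}$. Put*
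$$g(\boldsymbol x)=\operatorname*{argmin}_{a\in I}\sum_{l=1}^J\exp\Big\{u_l-\frac{\|\boldsymbol x_{\mathcal A}-\boldsymbol\xi_l\|_2^2}{2H^2}\Big\}L(y_l,a),$$
*and let $v_0=\operatorname{Var}\{(X^{(d)}-1/2)^2\}$ for $d\notin\mathcal A$. There is a data-dependent $\boldsymbol h^\circ\in[1,\infty]^D$, with $h_d^\circ=H$ on $\mathcal A$ and $\theta_d^\circ\le8J\log n/(v_0D)$ off $\mathcal A$, such that*
$$\max_k\|\hat m^{-k}_{\boldsymbol h^\circ}-g\|_2^2=O_p\big(n^{-2/(s+2)}+D^{-1}\log^2n\big).$$

*Proof.* Put $\tau=n^{-1/(s+2)}$. With probability tending to one, $\mathcal E_0$ holds and each of $\mathcal S_1$ and $\mathcal S_2$ contains an observation within $\tau$ of each prototype. Condition on values of $(\boldsymbol X_{i,\mathcal A},Y_i)_{i\le n}$ for which this occurs. Choose one such observation per prototype in each of the two folds. Let $\mathcal J$ be the resulting set of $2J$ indices, and let $u_{(j)}$ be the number $u_l$ attached to $j\in\mathcal J$. Every training set contains one or two complete copies of the prototype list, and no partial copy.

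For $d\notin\mathcal A$, write $Z_{id}=X_i^{(d)}-1/2$ and set
$$\theta_d^\circ=\frac{2}{v_0(D-s)}\sum_{j\in\mathcal J}(3\log n+u_{(j)})\big(\tfrac14-Z_{jd}^2\big).$$
These values are nonnegative and obey the stated bound. Let $\boldsymbol X$ be a fresh point, with $Z_d=X^{(d)}-1/2$. Up to a term common to all $i$, the inactive coordinates contribute
$$G_i=-\tfrac12\sum_{d\notin\mathcal A}\theta_d^\circ(Z_{id}^2-2Z_{id}Z_d)$$
to the log-weight of observation $i$ at $\boldsymbol X$. We have $\mathbb EZ_d=0$ and $\operatorname{Cov}(Z_{id}^2,Z_{jd}^2)=v_0\mathbf 1\{i=j\}$. Hence, for some $\mu$ not depending on $i$,
$$\mathbb EG_i=\mu+3\log n+u_{(i)}\quad(i\in\mathcal J),\qquad\mathbb EG_i=\mu\quad(i\notin\mathcal J).$$
Each $e_i=G_i-\mathbb EG_i$ is a sum of $D-s$ independent centred terms of size $O(D^{-1}\log n)$. Therefore $\mathbb Ee_i^2\le K_0D^{-1}\log^2n$, and Hoeffding's inequality gives
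$$\mathbb P\big(\max_i|e_i|>\tfrac12\log n\big)\le2ne^{-k_0D}\le1/n.$$
Off this event, the points outside $\mathcal J$ have total weight at most $n^{3/2}e^\mu$, while each point of $\mathcal J$ has weight at least $k_0n^{5/2}e^\mu$. Apply Lemma 2 first to delete the former points, and then to the remaining points, whose responses are bounded. This gives
$$|\hat m^{-k}_{\boldsymbol h^\circ}(\boldsymbol X)-g(\boldsymbol X)|\le K_0\big(\ell_n/n+\tau+\max_{j\in\mathcal J}|e_j|\big).$$
On the exceptional event the difference is at most $2M$. Square, take expectations and apply Markov's inequality. ∎

### A.2. Proof of Theorem 1

The hypotheses imply (B3) with a smaller $\epsilon$. In (S.2), take $\theta_d^\circ=n^{1/s}$ on $\mathcal A$ and $\theta_d^\circ=0$ elsewhere. By (S.5),
$$R(\hat{\boldsymbol h})+\lambda_n\pi(\hat{\boldsymbol h})\le\lambda_n\{s+o_p(1)\}.\tag{S.6}$$
By Lemma 1(i), with probability tending to one $\hat{\boldsymbol\theta}\in\Theta(t,b)$, where $t$ is fixed and $b=K_0\Gamma=o(\log n)$.

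Take the net of Lemma 3 with $\delta=\ell_n^{-2}$, so that $\log|\mathcal N|\le n^{1-\epsilon+o(1)}$. Lemma 5 with $u=\delta$ and a union bound give
$$\max_{\boldsymbol\theta\in\mathcal N}\|\hat m^{-1}_{\boldsymbol\theta}-r_{\boldsymbol\theta}\|_1=o_p(1).$$
Let $\boldsymbol\theta'$ be the net point attached to $\hat{\boldsymbol\theta}$. Since $R(\hat{\boldsymbol h})=o_p(1)$, we obtain $\|r_{\boldsymbol\theta'}-m\|_1=o_p(1)$.

In case (a), $b$ is bounded, and Lemma 6(ii) gives $\min_{d\in\mathcal A}\theta_d'\to\infty$ in probability. In case (b), independence shows that $r_{\boldsymbol\theta'}$ is unchanged when the inactive coordinates of $\boldsymbol\theta'$ are set to zero. The resulting vector lies in $\Theta(s,1)$, so the same conclusion holds.

As $\hat\theta_d\ge\theta_d'$ on $\mathcal A$, the active bandwidths tend to zero and $\sum_{d\in\mathcal A}\rho(\hat h_d)=s-o_p(1)$. By (S.6), $\sum_{d\notin\mathcal A}\rho(\hat h_d)=o_p(1)$, so the smallest inactive bandwidth diverges. ∎

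### A.3. Proof of Theorem 2

*Part (i).* By (A1), the function $\psi(a)=\log\{-q(y_-,a)/q(y_+,a)\}$ is increasing and bi-Lipschitz near zero, with $\psi(0)=u_0$. For large $H$, the regression function is $\psi^{-1}$ applied to the log-odds in (4.1), so (A2) holds. Take $H$ so large that also $s\rho(H)\le\rho(C_0)/2$.

Apply Lemma 7 to the prototypes $((1,\dots,1),y_+)$ and $((0,\dots,0),y_-)$, with log-weights $u_0$ and $0$. The logarithm of the ratio of their weights at $\boldsymbol x$ is exactly (4.1). Hence $g=m$ and $R(\boldsymbol h^\circ)=o_p(\lambda_n)$. Here $J=2$ and $v_0=1/180$, so Lemma 1(ii) gives
$$\pi(\boldsymbol h^\circ)\le\rho(C_0)/2+C_1\log n/\Gamma,$$
where $C_1$ depends only on $\rho$ and $\kappa$. By (S.2),
$$|\hat{\mathcal A}|\le\frac{\pi(\hat{\boldsymbol h})}{\rho(C_0)}\le\frac12+\frac{C_1\log n}{\rho(C_0)\Gamma}+o_p(1),$$
which proves both claims.

*Part (ii).* Fix $H\ge1$ and put $\phi_{\boldsymbol\xi}(\boldsymbol z)=\exp\{-\|\boldsymbol z-\boldsymbol\xi\|_2^2/(2H^2)\}$. The functions $\phi_{\boldsymbol\xi}$ with $\boldsymbol\xi\in[0,1]^s$ span a dense subspace of $C([0,1]^s)$. Indeed, if a signed measure $\zeta$ annihilates them, the Laplace transform of $\phi_{\boldsymbol0}\,d\zeta$ vanishes on an open set, so $\zeta=0$.

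Thus $m_{\mathcal A}$ can be approximated uniformly by finite sums $\sum_la_l\phi_{\boldsymbol\xi_l}/\phi_{\boldsymbol0}$, with distinct $\boldsymbol\xi_l$ and nonzero $a_l$. Take the prototype $(\boldsymbol0,0)$ with weight $1$, and the prototypes $(\boldsymbol\xi_l,a_l/\delta)$ with weights $\delta$. Their kernel-weighted mean is
$$\frac{\sum_la_l\phi_{\boldsymbol\xi_l}}{\phi_{\boldsymbol0}+\delta\sum_l\phi_{\boldsymbol\xi_l}},$$
which converges uniformly to that sum as $\delta\to0$. Clipping to $I$ cannot increase the distance from $m$. The probability condition of Lemma 7 holds by (A3) and normality.

For each integer $j$, choose $H$ with $s\rho(H)<1/j$, and then prototypes for which $g$ is sufficiently close to $m$. Lemmas 7 and 1(ii) yield $\boldsymbol h^{(j)}$ with
$$\mathbb P\{R(\boldsymbol h^{(j)})+\pi(\boldsymbol h^{(j)})\le2/j\}\to1.$$
This remains true for $j=j_n$ if $j_n\to\infty$ slowly enough. With $\bar\lambda_n=j_n^{-1/2}$, (S.2) gives $\pi(\hat{\boldsymbol h})=o_p(1)$.

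*Part (iii).* Let $X^{(1)}$ be uniform and put $\gamma=1/20$. Given $X^{(1)}=u$, let the variables $X^{(d)}-1/2$, $d\ge2$, be i.i.d. with density
$$1+12\gamma uz+180\gamma^2u^2(z^2-\tfrac1{12}),\qquad|z|\le\tfrac12.$$
This density lies in $[1/2,3/2]$, so (A3) holds. It has mean $\gamma u$ and variance $1/12$.

Put $b=\lambda_n^{-1}\{(\lambda_n\Gamma)^{1/2}\wedge\log n\}$, so that $\lambda_nb\to\infty$, $b=o(\Gamma)$ and $b=n^{o(1)}$. Set $\theta_1^\circ=0$ and $\theta_d^\circ=b/(D-1)$ for $d\ge2$. By Lemma 1(ii), $\pi(\boldsymbol h^\circ)\to0$. For a fresh $\boldsymbol X$, given the first coordinates, the sum $\sum_d\theta_d^\circ(X_j^{(d)}-X^{(d)})^2$ has mean
$$\gamma^2b\,(X_j^{(1)}-X^{(1)})^2+b/6.$$
By Hoeffding's inequality, except with probability $1/n$, all $n$ sums lie within $bD^{-1/2}\log n\le n^{-\epsilon/3}$ of their means. By Lemma 2, the fit at $\boldsymbol X$ is then within $K_0\ell_nn^{-\epsilon/3}$ of the one-dimensional fit with $\theta_1=\gamma^2b$, provided that $\mathcal E_0$ holds. Now (S.5) gives $R(\boldsymbol h^\circ)=o_p(\lambda_n)$, and (S.2) gives $\pi(\hat{\boldsymbol h})=o_p(1)$. ∎

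### A.4. Proof of Theorem 3

*Part (i).* The derivation of (S.6) used only (A1)–(A3) and (B1)–(B3). At each $\boldsymbol x$, the full-sample objective is proportional to the sum of the $K$ strictly convex objectives in (3.1). Its minimiser therefore lies between the smallest and the largest of theirs. Hence
$$\|\hat m-m\|_2^2\le\sum_k\|\hat m^{-k}_{\hat{\boldsymbol h}}-m\|_2^2=O_p(\lambda_n).$$

*Part (ii).* We first pair observations with similar responses. Cut $[-\ell_n,\ell_n]$ into $O(n^{1/4}\ell_n)$ bins of length at most $n^{-1/4}$. With probability tending to one, $\mathcal E_0$ holds and the $K$ fold counts in each bin differ by at most $n^{1/2}\log n$. In each bin, set points aside until the counts are equal and even. Then pair the first half of fold $k$ with the second half of fold $k+1$, cyclically. This gives a set $\mathcal P$ of disjoint pairs and leaves at most $n^{3/4+o(1)}$ points unpaired.

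Condition on the responses and write $Z_{id}=X_i^{(d)}-1/2$. Set $\theta_d^\circ=0$ on $\mathcal A$, and for $d\notin\mathcal A$ put
$$F_d=\sum_{\{i,j\}\in\mathcal P}Z_{id}Z_{jd},\qquad\theta_d^\circ=\frac{b\,\mathbf 1\{F_d>0\}}{D-s},\qquad b=n^{1/2+\epsilon/4}.$$
By Lemma 1(ii), $\pi(\boldsymbol h^\circ)\le K_0n^{-\epsilon/4}$. We need three expectations.

- Given all the $|Z_{id}|$, the variable $F_d$ is symmetric. It is almost surely nonzero, so $\mathbb E[\mathbf 1\{F_d>0\}Z_{id}^2]=\frac12\mathbb EZ_{id}^2$ for every $i$.
- If $i\ne j$ are not partners, changing the signs of $Z_{id}$ and of its partner, if any, preserves $F_d$. So $\mathbb E[\mathbf 1\{F_d>0\}Z_{id}Z_{jd}]=0$.
- If $i$ and $j$ are partners, this last expectation equals $\mathbb E|F_d|/(2|\mathcal P|)$ by exchangeability of the pairs. It is at least $k_0n^{-1/2}$ by the central limit theorem.

The expected value of $\log w_{\boldsymbol\theta^\circ}(\boldsymbol X_i,\boldsymbol X_j)$ is therefore larger for partners than for all other pairs, by at least $k_0n^{\epsilon/4}$. Since $D/b^2\ge n^{\epsilon/2}$, Hoeffding's inequality puts all these log-weights within $1$ of their means, with probability tending to one. Each paired point then gives all but a fraction $1/n$ of its weight to its partner, which lies in another fold.

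By Lemma 2, the fit at each paired $\boldsymbol X_i$ is within $K_0n^{-1/4}$ of $\operatorname{argmin}_{a\in I}L(Y_i,a)$. No fitted value has a smaller loss than this minimiser, and each unpaired point contributes an excess of at most $K_0\ell_n$. Hence
$$V(\boldsymbol h^\circ)\le\inf_{\boldsymbol h}V(\boldsymbol h)+n^{-1/4+o(1)}.$$
Minimality of $\hat{\boldsymbol h}$ and (B2) now give $\pi(\hat{\boldsymbol h})\le n^{-k_0}$. Iterating the bound on $\rho(h)/\rho(2h)$ yields
$$\rho(h)\ge k_0h^{-K_0},\qquad h\ge1.\tag{S.7}$$
So $\min_d\hat h_d\ge n^{k_0}$ and $\hat{\mathcal A}=\emptyset$. By Lemma 2, setting $\hat{\boldsymbol\theta}_{\mathcal A}$ to zero changes $\hat m$ uniformly by $o(1)$. The resulting function depends only on $\boldsymbol x_{\mathcal A^c}$. By (A4), its squared distance from $m$ is at least $\operatorname{Var}m(\boldsymbol X)$. ∎

### A.5. Proof of Corollary 1

If $\liminf h^2\rho(h)>0$, then $\Gamma=O(1)$ and Theorem 1(a) gives adequacy for both classes. Otherwise, by (B1), $h^2\rho(h)$ eventually decreases to zero. Take $D=\lfloor n^{\eta/2}\rfloor$, so that $\Gamma\to\infty$, and take $\lambda_n=(\Gamma\wedge\log n)^{-1/3}$. Theorem 2(iii) then completes the proof of (ii).

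It remains to prove (i) when $h^2\rho(h)\to0$. For large $D$, the value $h_*=\rho^{-1}(1/D)$ satisfies $h_*^2\le D$ and $\Gamma=1/\{h_*^2\rho(h_*)\}$. If $h^2\rho(h)\log h\to\infty$, then $\Gamma=o(\log D)$ as $D\to\infty$, and Theorem 1(b) applies in polynomial dimensions.

Otherwise $h_j^2\rho(h_j)\log h_j$ is bounded along some sequence $h_j\to\infty$. Put $D_j=\lceil1/\rho(h_j)\rceil$ and $n_j=K\lceil D_j^{2/\eta}\rceil$. By monotonicity and (S.7),
$$\Gamma\ge\{h_j^2\rho(h_j)\}^{-1}\ge k_0\log h_j\ge\kappa\log n_j$$
for some $\kappa>0$. Along this subsequence, Theorem 2(i) with $s>s_0$ shows that selection fails. ∎

### A.6. Proof of Theorem 4

Mark quantities derived from (5.1) by a tilde, and work on $\mathcal E_0$. Comparison with zero coefficients gives $nD\sum_de^{-c/h_d}\tilde\beta_d^2\le\ell_n^2$. Put $\mathcal F=\{d:h_d<2c/\log n\}$. The Cauchy–Schwarz inequality gives $\sum_{d\notin\mathcal F}|\tilde\beta_d|\le\ell_nn^{-1/4}$. The intercept is $\sum_jp_j\{Y_j-\tilde{\boldsymbol\beta}^\top(\boldsymbol X_j-\boldsymbol x)\}$ clipped to $I$, so
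$$|\tilde m^{-k}_{\boldsymbol h}(\boldsymbol x)-\hat m^{-k}_{\boldsymbol h}(\boldsymbol x)|\le\ell_nn^{-1/4}+M\sum_{d\in\mathcal F}\sum_jp_j|X_j^{(d)}-x_d|.\tag{S.8}$$
The same bound holds for the full-sample fits. Its last term vanishes for $\boldsymbol h\in[1,\infty]^D$.

*Part (i).* Since $|\tilde V|\le K_0$, we need only consider $\boldsymbol h\in\mathscr H$ with $\pi(\boldsymbol h)\le K_0/\lambda_n$. Then $\mathcal B=\{d:h_d<1\}$ has at most $\sqrt{\log n}$ elements. Cut each axis $d\in\mathcal B$ into $\lceil1/h_d\rceil$ equal intervals. This partitions the cube into at most $2^{|\mathcal B|}n^{1-\eta}$ boxes, and at most $(nD+1)^{\sqrt{\log n}}$ partitions arise in this way.

With $\epsilon'=(\eta\wedge\epsilon)/2$, there are thus at most $\exp(n^{1-\epsilon'})$ sets which are unions of boxes from a single partition. By Hoeffding's inequality, with probability tending to one, the frequency of every such set in every fold is within $n^{-\epsilon'/3}$ of its probability. So at most a fraction $2n^{-\epsilon'/3}$ of the validation points lie in boxes containing no training point.

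At any other validation point $\boldsymbol x$, put $E_j=-\log w_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol X_j)$. Lemma 1(i) gives $\min_jE_j\le K_0\Gamma\{1+\pi(\boldsymbol h)\}$. Since $p_j\propto e^{-E_j}$,
$$\sum_jp_jE_j=-\sum_jp_j\log p_j-\log\sum_je^{-E_j}\le\log n+\min_jE_j\le K_0\{1+\pi(\boldsymbol h)\}\log n.$$
By the Cauchy–Schwarz inequality, the double sum in (S.8) is at most
$$\Big(\sum_{d\in\mathcal F}h_d^2\Big)^{1/2}\Big(2\sum_jp_jE_j\Big)^{1/2}\le\frac{K_0\{1+\pi(\boldsymbol h)\}}{\sqrt{\log n}}.$$
The exceptional points contribute $O(\ell_nn^{-\epsilon'/3})$ to $\tilde V-V$. Hence $|\tilde V-V|\le o(\lambda_n)\{1+\pi(\boldsymbol h)\}$ uniformly. Together with Lemma 4 and (S.5), this shows that $\tilde{\boldsymbol h}$ satisfies (S.6), where $R$ is still the local constant risk. The proof of Theorem 1 used no other property of the minimiser.

*Part (ii).* On $\mathscr H$ we have $1/h_d\le n^{1-\eta}$. Also
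$$\beta_0^2\le2\sum_jp_j\{\beta_0+\boldsymbol\beta^\top(\boldsymbol X_j-\boldsymbol x)\}^2+2D\|\boldsymbol\beta\|_2^2.$$
Hence the Hessian of (5.1) has smallest eigenvalue at least $\exp(-K_0n^{1-\eta})$. On $I^{D+1}$, the gradient of (5.1) is Lipschitz in $(1/h_d)_{d\le D}$ with constant $n^{K_0}$. By the argument of Lemma 2, the minimiser is Lipschitz in these variables with constant $\exp(K_0n^{1-\eta})$, uniformly in $\boldsymbol x$.

A non-random grid with log-cardinality at most $K_0Dn^{1-\eta}\le K_0n^{1-\eta/2}$ therefore approximates every fit to within $1/n$. Using this grid in the proof of Lemma 4 gives (S.2) for $\tilde R$ and $\tilde{\boldsymbol h}$. All comparison vectors in Section A.3 lie in $[1,\infty]^D$, where $|\tilde R-R|=o(\lambda_n)$ by (S.8). The conclusions of Theorem 2 follow.

*Part (iii).* The vector $\boldsymbol h^\circ$ of Section A.4 lies in $[1,\infty]^D$, and the local linear fits take values in $I$. By (S.8), the argument given there yields $\pi(\tilde{\boldsymbol h})\le n^{-k_0}$. Then $\tilde{\boldsymbol h}\in[1,\infty]^D$ as well, and (S.8) transfers the risk bound.

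Finally, the counterexamples in Section A.5 have $D\le n^{\eta/2}$ and allow $\lambda_n\sqrt{\log n}\to\infty$. So Corollary 1 carries over by parts (i) and (ii). ∎
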